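# The Limits of Softmax Selection on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

### *Linear Even When It Should Not Be*

Preprint, January 2027

**Abstract.** In the infinite-prompt limit, softmax attention is affine on Gaussian tokens, but it can select among the components of a Gaussian mixture. Gabet, Boursier and Boyer showed that two heads compute the Bayes denoiser of two components whose means have equal norms. We study what happens when either hypothesis is removed.

Without equal norms, selection can disappear. We exhibit a well-separated mixture, spread over about $\tau$ clusters per coordinate, on which the attention operator is affine at every query, up to an error of order $\tau^2e^{-2\pi^2\tau^2}$. Attention-only networks with polynomially bounded weights and activations then need depth $\Theta(\tau/\sqrt{\log\tau})$, whatever their width and number of heads. Below this order they are asymptotically no better than returning the noisy input, and at this order they reach the Bayes risk.

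With equal norms, we find the exact number of heads needed for a generic mixture of $M$ components in $\mathbb R^d$. It is two up to $M\approx2d/3$, grows to $d+2$ at $M=2d-1$, and is infinite from $M=2d$ on.

**Keywords:** softmax attention · Gaussian mixtures · denoising · depth lower bounds · discrete Gaussians · number of heads

## 1 Introduction

Softmax attention differs from linear attention in letting each query choose which tokens to read. On a long Gaussian prompt this freedom has no effect, because the limiting operator is affine. Non-Gaussian prompts are therefore needed to see what the softmax contributes.

Gabet, Boursier and Boyer (2026) proposed Gaussian mixtures for this purpose and singled out denoising as a task that requires selection. They proved that two softmax heads represent the Bayes denoiser exactly, while linear attention of any depth stays bounded away from it. Their theorem concerns two components with means of equal norm.

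It is tempting to read that theorem as the first case of a general principle: when a prompt has well-separated clusters, a small attention network can exploit them. We show that the principle is false, and we determine the cost of removing each hypothesis.

**Contributions.** Each lower bound below comes with a matching construction.

- **A mixture that attention mistakes for a Gaussian.** We place the means on $\mathbb Z^d$ and give them Gaussian proportions of width $\tau$. The clusters can be arbitrarily well separated, yet attention is almost exactly affine (Proposition 1). One layer can denoise only with weights of order $e^{2\pi^2\tau^2}/\tau^2$, and this threshold is sharp (Theorem 2).
- **The depth needed to recover selection.** With polynomial weights and activations, the critical depth is $\Theta(\tau/\sqrt{\log\tau})$. If activations may explode, it is $(2+o(1))\log_3\tau$ (Theorem 3). Both lower bounds follow from a comparison with Gaussian prompts that holds at every depth and width (Theorem 4).
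- **The exact number of heads on a sphere.** For generic equal-norm mixtures, we give a closed formula in $M$ and $d$ for the least number of heads that sum to the Bayes denoiser (Theorem 5). No finite number suffices when $M\ge2d$.

**Related work.** We use the measure formulation of attention of Vuckovic et al. (2020). Its affine form on Gaussian prompts was exploited by Castin et al. (2025) and Boursier and Boyer (2026). It also yields limitations of attention on Gaussian data (Zhou et al., 2025; Barnfield et al., 2026). Theorem 4 is a quantitative version of this collapse, valid for prompts that are far from Gaussian in total variation. Positive results on attention-based denoising include Smart et al. (2025), Rosu et al. (2025) and Li et al. (2026), as well as Smart et al. (2026) for RBF attention.

The estimate behind Proposition 1 is classical: a wide discrete Gaussian has its mean close to its center (Micciancio and Regev, 2007). Similar mixtures, hidden along an unknown direction, give conditional computational hardness for learning and score estimation (Bruna et al., 2021; Song, 2024). Our bounds concern representation, are unconditional, and hold in dimension one with the mixture known. Sui et al. (2026) use narrow discrete Gaussians as attention rows to prove rank lower bounds.

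Head counts in a different model are studied by Sagitova et al. (2026). Linear independence of heads is known when the prompt is allowed to vary (Tran et al., 2026; Kim and Kim, 2026). Our prompt is fixed, so we use instead the classical treatment of exponential sums as polynomials (Ritt, 1927).

## 2 Population Attention and Denoising

**Attention as a gradient.** For a prompt $\mu$, let $\Lambda_\mu(u)=\int e^{u^\top z}\,\mathrm d\mu(z)$ and $K_\mu=\log\Lambda_\mu$. The infinite-prompt softmax head is
$$
T_{U,V}[\mu](z)=\frac{\int e^{z'^\top Uz}\,Vz'\,\mathrm d\mu(z')}{\int e^{z'^\top Uz}\,\mathrm d\mu(z')}=V\nabla K_\mu(Uz).
$$

**The denoising task.** Let $X\sim\sum_k\pi_k\mathcal N(m_k,\gamma^2I_d)$ with $\gamma\ge0$. Let $Z$ be $X$ plus independent $\mathcal N(0,\xi^2I_d)$ noise, with $\xi>0$, and put $s=\gamma^2+\xi^2$. The prompt is the law $\mu_Z$ of $Z$. The risk $\mathcal R(f)=\mathbb E\|X-f(Z)\|^2$ is minimized by $f^\star(z)=\mathbb E[X\mid Z=z]$, and
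$$
\mathcal R(f)-\mathcal R(f^\star)=\|f-f^\star\|_{L^2(\mu_Z)}^2 .
$$

**Deep networks.** A network of depth $L$ starts from $F_0(z)=z$ and computes
$$
F_\ell(z)=W_\ell F_{\ell-1}(z)+b_\ell+\sum_hV_{\ell h}\nabla K_{\mu_{\ell-1}}\big(U_{\ell h}F_{\ell-1}(z)+c_{\ell h}\big),\tag{1}
$$
where $\mu_\ell$ is the law of $F_\ell(Z)$. Thus the context is updated together with the query. The hidden dimensions and the numbers of heads are arbitrary, and the output $F_L(z)$ lies in $\mathbb R^d$.

For $B,G\ge1$, we say that the network has

- *weights at most $B$* if $\|W_\ell\|$, $\|b_\ell\|$, $\|U_{\ell h}\|$, $\|c_{\ell h}\|$ and $\sum_h\|V_{\ell h}\|$ are all at most $B$;
- *activations at most $G$* if $\|F_\ell(z)\|\le G(1+\|z\|)$ for all $\ell$ and $z$.

Matrix norms are operator norms. Both denoising architectures of Gabet et al., with and without residual connections, are networks of depth one.

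## 3 Unequal Norms: Selection Can Disappear

### 3.1 A mixture that attention mistakes for a Gaussian

For $\tau\ge1$, define the *lattice mixture* by
$$
m_k=k,\qquad\pi_k\propto e^{-\|k\|^2/(2\tau^2)},\qquad k\in\mathbb Z^d,
$$
and set $\sigma^2=\tau^2+s$. Limits are taken as $\tau\to\infty$, with $d,\gamma,\xi$ fixed.

**Proposition 1 (Affine attention, nonlinear task).** *For the lattice mixture,*
$$
\sup_{u\in\mathbb R^d}\|\nabla K_{\mu_Z}(u)-\sigma^2u\|\le\eta_\tau:=13\sqrt d\,\tau^2e^{-2\pi^2\tau^2}.
$$
*The risk of the best affine denoiser tends to $d\xi^2$. If $s\le1/4$, then for every $\tau$,*
$$
\mathcal R(f^\star)\le d\Big(\frac{\gamma^2\xi^2}{s}+2e^{-1/(8s)}\Big).
$$

For example, take $d=1$, $\tau=3$, $\gamma=0$ and $\xi=0.05$. Nineteen clusters carry over 99% of the mass, and neighboring clusters are twenty standard deviations apart. The Bayes risk is below $10^{-21}$, while affine denoising has risk about $2.5\times10^{-3}$. Nevertheless, every head with $|V|\le1$ is within $10^{-75}$ of a linear map, for all $U$ and all queries.

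The reason is that multiplying Gaussian proportions by $e^{u^\top k}$ moves their center without changing their width. However large the scores become, attention remains spread over about $\tau$ clusters per coordinate.

### 3.2 One layer needs exponential weights

Say that a class of networks, depending on $\tau$, **fails** if its optimal risk tends to $d\xi^2$. This is the risk of returning $Z$ unchanged. Say that the class **succeeds** if its optimal excess risk tends to zero. The parameters may be chosen with full knowledge of the mixture.

**Theorem 2 (Weight threshold).** *Let $B_\tau=e^{2\pi^2\tau^2}/\tau^2$. One-layer networks with weights at most $B$ fail if $B/B_\tau\to0$, and succeed if $B/B_\tau\to\infty$. Failure persists when only $\sum_h\|V_h\|$ is constrained.*

### 3.3 How much depth restores selection

Successive layers can amplify a small nonlinearity. The next theorem determines how quickly.

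**Theorem 3 (Depth thresholds).** *Fix $p\ge24$.*

*(i) Networks with weights and activations at most $\tau^p$*
$$
\text{fail if }\ L\le\frac{\tau}{\sqrt{(p+1)\log\tau}},\qquad\text{and succeed if }\ L\ge\frac{7\tau}{\sqrt{\log\tau}}.
$$

*(ii) Networks with weights at most $\tau^p$ and unrestricted activations fail if $L\le\beta\log_3\tau$ for a fixed $\beta<2$. They succeed if $L\ge2\log_3\tau+3$.*

The construction in (ii) uses activations of size $e^{\pi^2\tau^2}$. Part (i) shows that avoiding such an explosion costs exponentially more layers.

The lower bounds do not use the lattice itself. They apply to any prompt $\mu$ on $\mathbb R^d$ such that
$$
\begin{aligned}
&\Lambda_\mu(u)\le2e^{\sigma^2\|u\|^2/2}&&\text{for all }u,\\
&\Lambda_\mu(u)\ge\tfrac12e^{\sigma^2\|u\|^2/2}\quad\text{and}\quad\|\nabla K_\mu(u)-\sigma^2u\|\le\eta&&\text{for }\|u\|\le R.
\end{aligned}\tag{2}
$$

**Theorem 4 (Comparison with a Gaussian prompt).** *There is a constant $C_0=C_0(d)$ with the following property. Let $\sigma\ge1$, $\eta\ge e^{-20\sigma^2}$ and $P=(C_0\sigma BG)^2$. Assume that $\mu$ satisfies (2) with $R=P^{L+1}$, and that $\eta P^{2L^2}\le1$.*

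*Consider a depth-$L$ network with weights at most $B$ and, on the prompt $\mu$, activations at most $G$. Let $\bar F_L$ be the affine map that the same parameters compute on the prompt $\mathcal N(0,\sigma^2I_d)$. Then*
$$
\|F_L-\bar F_L\|_{L^2(\mu)}\le2\eta P^{2L^2}.
$$

**Why the exponent is quadratic in depth.** A layer can multiply an existing nonlinearity by the size of its query. Through $j$ layers, a typical input can reach context tokens at distance $P^j$, and those tokens issue queries of comparable size. The gains $P,P^2,\dots,P^L$ then multiply.

The construction for Theorem 3(i) achieves a gain of this order. It amplifies an oscillation among very distant tokens, then carries it toward the origin one layer at a time. Averaging would normally erase the oscillation, but on the lattice a frequency close to $2\pi$ behaves like a frequency close to zero.

**Remark (Finite mixtures).** The lower bounds of Theorem 3 also hold when the mixture is restricted to $\|k\|_\infty\le N$, for any $N\ge2\tau^2P^{L+1}$ (Appendix A.4). The distant components have negligible mass, but the argument uses them. Our bounds are therefore in terms of $\tau$, and not of the total number of components.

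## 4 Equal Norms: The Exact Number of Heads

We now restore the equal-norm assumption and let the number $M$ of components grow. As in Section 4.2 of Gabet et al., the predictor is a sum of heads, without biases or residual connections. Let $H^\star$ be the least $H$ for which some parameters satisfy
$$
\sum_{h=1}^HT_{U_h,V_h}[\mu_Z]=f^\star,
$$
with $H^\star=\infty$ if there is none.

**Theorem 5 (Head count).** *Let $d,M\ge2$, $\gamma>0$ and $\gamma\ne\xi$, and fix a sphere centered at the origin. For almost every choice of proportions and of $M$ means on this sphere,*
$$
H^\star=\begin{cases}1+\left\lceil\dfrac{r^\star}{d-\lfloor M/2\rfloor}\right\rceil,&M<2d,\\[3mm]\infty,&M\ge2d,\end{cases}
\qquad
r^\star=\begin{cases}M-1,&M\le d,\\d,&M>d,\ M\text{ even},\\d+1,&M>d,\ M\text{ odd}.\end{cases}
$$

For $M=2$ this is the value two found by Gabet et al. Their conclusion extends to generic mixtures exactly when $\lfloor3M/2\rfloor\le d+1$. In the plane, three generic clusters need four heads, and four clusters admit no exact representation. For $d=10$, the formula gives:

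| $M$ | 2–7 | 8–10 | 11–13 | 14–15 | 16 | 17 | 18 | 19 | $\ge20$ |
|---|---|---|---|---|---|---|---|---|---|
| $H^\star$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 12 | $\infty$ |

**Where the threshold comes from.** One head supplies the posterior gate, and the others must correct its linear part. Different gates cannot cancel each other, so a correcting head has to hide its own gate. It can give several means the same score, which lowers the rank of $U$. It can also give several groups of means the same value, which lowers the rank of $V$. Together these impose $M-1$ constraints, so $VU$ has rank at most $d-\lfloor M/2\rfloor$.

A residual connection with a free coefficient supplies the linear correction directly, as in Section 4.4 of Gabet et al. For $M\ge2d$, no finite number of heads replaces it exactly. Approximate replacement is possible, but only with diverging parameters.

**Corollary 6 (The optimum is not attained).** *In the setting of Theorem 5, let $3\le H<H^\star$. The infimum of the risk over $H$ heads equals $\mathcal R(f^\star)$, and the parameters of every minimizing sequence tend to infinity.*

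## 5 Conclusion

Separated clusters do not by themselves make softmax attention selective. The operator sees its prompt through the real moment-generating function, which can be almost Gaussian even when the prompt is sharply clustered. Equal norms make the correct gate available, but then the number of components limits exact representation.

These results concern infinite prompts and attention-only layers. They leave open how finite prompts, normalization or feed-forward blocks change the picture, especially when the position of the lattice must be inferred in context.

## References

- N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
- E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. *ICML*, 2026.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
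- V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. *Found. Comput. Math.*, 2025.
- S. Gabet, E. Boursier, C. Boyer. Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798, 2026.
- S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- H. Li, H. Min, R. Vidal. Transformers learn the optimal DDPM denoiser for multi-token GMMs. arXiv:2604.10074, 2026.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.
- J. F. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Trans. Amer. Math. Soc.* 29, 1927.
- P. Rosu, L. Carin, X. Cheng. From softmax to score: transformers can effectively implement in-context denoising steps. *NeurIPS*, 2025.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
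- M. Smart, A. Bietti, A. M. Sengupta. In-context denoising with one-layer transformers. *ICML*, 2025.
- M. Smart, S. Ganguly, N. Metya, A. V. Morozov, A. M. Sengupta. Attention as in-context empirical Bayes. arXiv:2605.29351, 2026.
- M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.
- Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- V.-H. Tran et al. Functional equivalence in attention. arXiv:2606.17830, 2026.
- J. Vuckovic, A. Baratin, R. Tachet des Combes. A mathematical theory of attention. Preprint, 2020.
- Y. Zhou, Y. Wang, S. Goel, A. R. Zhang. Why and when do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

# Appendix

| Result | Proof |
|---|---|
| Proposition 1 | A.1 |
| Theorem 2 | A.2 |
| Theorem 3 | Lower bounds in A.4; constructions in A.5 and A.6 |
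| Theorem 4 | A.3 |
| Theorem 5 | B.3 and B.4, using B.1 and B.2 |
| Corollary 6 | B.5 |

## A Proofs for Section 3

We write $q=e^{-2\pi^2\tau^2}$, and drop the subscript from $K$ and $\Lambda$ for the input prompt. The constant $C$ may change from line to line. In A.3 it depends only on $d$. Elsewhere it may depend on any quantity held fixed as $\tau\to\infty$.

The lattice mixture is a product measure. A construction for $d=1$ therefore extends to dimension $d$ by tensoring every matrix with $I_d$ and repeating every bias. We give all constructions for $d=1$.

### A.1 The theta identity (proof of Proposition 1)

Let $\theta_t(x)=\sum_{n\in\mathbb Z}e^{-2\pi^2tn^2+2\pi inx}$ and $\theta=\theta_{\tau^2}$. Poisson summation gives, for every complex $x$,
$$
\sum_{k\in\mathbb Z}e^{-(k-x)^2/(2t)}=\sqrt{2\pi t}\,\theta_t(x).
$$
Completing the square, we obtain in dimension one
$$
\Lambda(u)=e^{su^2/2}\sum_k\pi_ke^{ku},\qquad\sum_k\pi_ke^{ku}=e^{\tau^2u^2/2}\,\frac{\theta(\tau^2u)}{\theta(0)}.\tag{3}
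$$
Hence, uniformly over real $u$,
$$
K'(u)-\sigma^2u=\tau^2\frac{\theta'(\tau^2u)}{\theta(\tau^2u)}=-4\pi\tau^2q\big(\sin(2\pi\tau^2u)+O(q)\big).\tag{4}
$$
On the real line, $|\theta'|\le4\pi\sum_{n\ge1}nq^{n^2}$ and $\theta\ge1-3q$. Since $q<10^{-8}$, this gives $|\theta'/\theta|\le13q$, and the first claim follows coordinatewise. Also $1-5q\le\theta/\theta(0)\le1$. So for large $\tau$, condition (2) holds with $\eta=\eta_\tau\ge e^{-20\sigma^2}$ and every $R$.

The best affine risk is $dv\xi^2/(v+\xi^2)$, where $v=\operatorname{Var}X_1\to\infty$. This proves the second claim.

For the last claim, work in one coordinate. Let $k$ be the latent label and $\hat k$ the integer nearest to $Z$. We can write $X=k+(\gamma^2/s)(Z-k)+\zeta$, where $\zeta$ is centered, independent of $(k,Z)$, and of variance $\gamma^2\xi^2/s$. The estimator $\hat k+(\gamma^2/s)(Z-\hat k)$ thus has risk at most $\gamma^2\xi^2/s+\mathbb E(\hat k-k)^2$. For $s\le1/4$,
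$$
\mathbb E(\hat k-k)^2\le\sum_{n\ge1}(2n-1)e^{-(2n-1)^2/(8s)}\le2e^{-1/(8s)}.\qquad\square
$$

### A.2 One layer (proof of Theorem 2)

**Failure.** Every class we consider contains the identity. By the triangle inequality and Proposition 1, such a class fails whenever its members are uniformly $o(1)$-close to affine maps in $L^2(\mu_Z)$. A one-layer network is within $\eta_\tau\sum_h\|V_h\|\le13\sqrt d\,B/B_\tau$ of an affine map.

**The target.** Put $\kappa=\tau^2/\sigma^2$. Completing the square shows that the density $p_Z$ is proportional to $e^{-z^2/(2\sigma^2)}\theta_{\kappa s}(\kappa z)$. Tweedie's formula $f^\star(z)=z+\xi^2(\log p_Z)'(z)$ gives
$$
f^\star(z)=z-\xi^2z/\sigma^2+\xi^2\kappa\,(\log\theta_{\kappa s})'(\kappa z).
$$
The second term tends to zero in $L^2(\mu_Z)$. Moreover, $\kappa(\log\theta_{\kappa s})'$ converges uniformly to $(\log\theta_s)'$, which is smooth, odd and $1$-periodic. So for every $\delta>0$ there is a finite sum $\varphi(x)=\sum_n\varphi_n\sin(2\pi nx)$, independent of $\tau$, such that
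$$
\limsup_{\tau\to\infty}\|f^\star(z)-z-\varphi(\kappa z)\|_{L^2(\mu_Z)}\le\delta.
$$
To prove that a class succeeds, it is therefore enough to compute, for each fixed $\varphi$,
$$
z+\varphi(\kappa z)+o(1)\quad\text{in }L^2(\mu_Z).\tag{5}
$$

**Success.** By (4), with $u_n=n\kappa z/\tau^2$,
$$
-\sum_n\frac{\varphi_n}{4\pi\tau^2q}\big(K'(u_n)-\sigma^2u_n\big)=\varphi(\kappa z)+O(q).\tag{6}
$$
Adding $z$ gives a one-layer network with weights $O(B_\tau)$. $\square$

### A.3 Propagation through depth (proof of Theorem 4)

Assume (2), and let $Z\sim\mu$. For $\|u\|\le R$, write $\mathbb E_u$ for expectation under the tilted law $e^{u^\top z}\,\mathrm d\mu(z)/\Lambda(u)$, and set $Y=Z-\sigma^2u$. Then
$$
\|\mathbb E_uY\|\le\eta,\qquad\mathbb E_ue^{v^\top Y}\le4e^{\sigma^2\|v\|^2/2}\quad\text{for all }v.
$$
Chernoff's bound in each coordinate gives a constant $c_1=c_1(d)>0$ such that $\mathbb E_ue^{4c_1\|Y\|^2/\sigma^2}\le2$. Consequently, for every $t\ge0$,
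$$
\mathbb E_u\Big[(1+\|Y\|)^2e^{c_1\|Y\|^2/\sigma^2};\ \|Y\|>t\Big]\le C\sigma^2e^{-2c_1t^2/\sigma^2}.\tag{7}
$$

In the next two lemmas, $F$ maps $\mathbb R^d$ to any Euclidean space and satisfies $\|F(z)\|\le G(1+\|z\|)$. We write $K_F(x)=\log\mathbb Ee^{x^\top F(Z)}$.

**Lemma 7 (Linear growth).** *For all $x$, $\|\nabla K_F(x)\|\le C\sigma^2G^2(1+\|x\|)$.*

*Proof.* Young's inequality gives
$$
x^\top F(Z)\le C\sigma^2G^2(1+\|x\|)^2+4c_1\|Z\|^2/\sigma^2,
$$
and Jensen's inequality gives $K_F(x)\ge-C\sigma G\|x\|$. Hence $|K_F(x)|\le C\sigma^2G^2(1+\|x\|)^2$. By convexity, $t\,e^\top\nabla K_F(x)\le K_F(x+te)-K_F(x)$ for every unit vector $e$. Take $t=1+\|x\|$. $\square$

**Lemma 8 (Nearly affine tokens).** *There is a constant $C_1=C_1(d)$ with the following property. Write $F(z)=Az+b+\delta(z)$, and assume $\|\delta(z)\|\le\varepsilon$ for $\|z\|\le\rho$. Suppose that*
$$
Q\ge1,\qquad e^{-20\sigma^2}\le\eta\le\varepsilon\le1/Q,\qquad C_1\sigma^2GQ\le\rho\le R.
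$$
*Then, for $\|x\|\le Q$,*
$$
\|\nabla K_F(x)-b-\sigma^2AA^\top x\|\le C\sigma GQ\varepsilon.
$$

*Proof.* Evaluating $F$ at zero and at opposite unit vectors gives $\|b\|\le2G$ and $\|A\|\le3G$. Therefore
$$
\|\delta(z)\|\le4G(1+\|z\|)\quad\text{for all }z.\tag{8}
$$
Set $u=A^\top x$. For $C_1\ge6$ we have $\|\sigma^2u\|\le\rho/2$. The vector to be bounded equals
$$
\frac{\mathbb E_u\big[(AY+\delta(Z))\,e^{x^\top\delta(Z)}\big]}{\mathbb E_u\big[e^{x^\top\delta(Z)}\big]}.
$$

Let $\Omega=\{\|Y\|\le\rho/2\}$. On $\Omega$ we have $\|\delta(Z)\|\le\varepsilon$, so $|x^\top\delta|\le1$ and $|e^{x^\top\delta}-1|\le2Q\varepsilon$. Off $\Omega$ we have $1+\|Z\|\le3\|Y\|$. So, for large $C_1$,
$$
|x^\top\delta(Z)|\le12GQ\|Y\|\le\frac{24\|Y\|^2}{C_1\sigma^2}\le\frac{c_1\|Y\|^2}{\sigma^2}.
$$
By (7), increasing $C_1$ if necessary,
$$
\mathbb E_u\big[(1+\|Y\|)e^{|x^\top\delta|};\,\Omega^c\big]\le C\sigma^2e^{-c_1C_1^2\sigma^2/2}\le\eta/2.
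$$
In particular, $\Omega$ has probability at least $1/2$, and the denominator is at least $1/(2e)$. The numerator is
$$
A\,\mathbb E_uY+\mathbb E_u\big[AY(e^{x^\top\delta}-1)\big]+\mathbb E_u\big[\delta\,e^{x^\top\delta}\big].
$$
The first term has norm at most $3G\eta$. The other two contribute at most $C\sigma GQ\varepsilon$ on $\Omega$, and at most $CG\eta$ off $\Omega$. $\square$

*Proof of Theorem 4.* Define
$$
\rho_\ell=P^{L+1-\ell},\qquad\varepsilon_0=\eta,\qquad\varepsilon_\ell=\rho_{\ell-1}\varepsilon_{\ell-1}.
$$
Then $\varepsilon_L=\eta P^{L(L+3)/2}\le\eta P^{2L^2}\le1$. Let $\bar F_\ell$ be the hidden states on the Gaussian prompt. We show by induction that
$$
\|F_\ell(z)-\bar F_\ell(z)\|\le\varepsilon_\ell\quad\text{for }\|z\|\le\rho_\ell.
$$

The case $\ell=0$ is trivial. For $\ell\ge1$, write $\bar F_{\ell-1}(z)=Az+b$. On the Gaussian prompt, the attention map in layer $\ell$ is exactly $x\mapsto b+\sigma^2AA^\top x$.

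If $\|z\|\le\rho_\ell$, every query in (1) has norm at most $Q=3BG\rho_\ell$. For large $C_0$, we have $C_1\sigma^2GQ\le\rho_{\ell-1}$ and $Q\varepsilon_{\ell-1}\le\varepsilon_\ell\le1$. So Lemma 8 applies to $F_{\ell-1}$. Adding the errors from the residual path, the queries and the context gives
$$
\|F_\ell(z)-\bar F_\ell(z)\|\le\big(B+9\sigma^2B^2G^2+C\sigma BGQ\big)\varepsilon_{\ell-1}\le P\rho_\ell\,\varepsilon_{\ell-1}=\varepsilon_\ell.
$$
This completes the induction.

Finally, (8) applies to $F_L-\bar F_L$. By (7) with $u=0$, the region $\|z\|>\rho_L=P$ contributes at most $CG^2\sigma^2e^{-2c_1P^2/\sigma^2}\le\eta^2$ to the squared $L^2$ distance, for large $C_0$. $\square$

### A.4 Depth lower bounds (Theorem 3, failure claims)

We apply Theorem 4 with $\eta=\eta_\tau$. As noted in A.2, it suffices to show that $\eta_\tau P^{2L^2}\to0$.

In case (i), $P\le\tau^{4p+4}$ for large $\tau$. Hence $P^{2L^2}\le e^{8\tau^2}$, and $8<2\pi^2$.

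In case (ii), suppose $\|F_{\ell-1}(z)\|\le G_{\ell-1}(1+\|z\|)$. By (1) and Lemma 7, the same bound holds at layer $\ell$ with $G_\ell=(C\sigma B)^2G_{\ell-1}^3$. Starting from $G_0=1$, we find that every network has activations at most $G=(C\sigma B)^{3^L}$. With this value of $G$,
$$
\log P^{2L^2}=O(L^23^L\log\tau)=o(\tau^2).\qquad\square
$$

**Finite mixtures.** Restrict the labels to $\|k\|_\infty\le N$, with $N\ge2\tau^2R$ and $R=P^{L+1}$. This multiplies $\Lambda(u)$ by
$$
\mathbb P_u(\|k\|_\infty\le N)\,/\,\mathbb P_0(\|k\|_\infty\le N).
$$
For $\|u\|\le R$, every removed label satisfies $\|k-\tau^2u\|>N/2$. Apply (7) to the labels themselves, that is, with $s=0$. Under $\mathbb P_u$, the removed labels then have probability and first moment about $\tau^2u$ at most $C\tau^2e^{-c_1N^2/(2\tau^2)}=o(\eta_\tau)$.

So (2) holds with $\eta=2\eta_\tau$, and the proof above applies. The two risk estimates of Proposition 1 are unchanged.

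### A.5 Amplification with bounded activations (Theorem 3(i), success)

Write $\mathbb E^w=\mathbb E_{w/\sigma^2}$ for the tilted law centered at $w$, so that $Y=Z-w$. All statements below are for large $\tau$.

**Step 1: a frequency that survives averaging.** Set
$$
\omega=\frac{2\pi\tau^2}{\sigma^2}+\frac1\sigma,\qquad\omega'=\omega-2\pi,\qquad\lambda=\sigma\omega,\qquad\chi=e^{-(s\omega^2+\tau^2\omega'^2)/2}.
$$
Then $\sigma\le\lambda\le7\sigma$ and $s\omega+\tau^2\omega'=\sigma$. Also $\chi\to e^{-2\pi^2s-1/2}>0$. The sum $\sum_k\pi_ke^{ku}$ is $2\pi i$-periodic, so (3) gives
$$
\Lambda(u+i\omega)=\chi\,e^{\sigma^2u^2/2+i\sigma u}\,\frac{\theta(\tau^2u+i\tau^2\omega')}{\theta(0)}.
$$
Since $\tau^2\omega'=O(\tau)$, both $\theta-1$ and $\theta'$ are $O(e^{-2\tau^2})$ at this argument, uniformly over real $u$. Dividing the identity and its derivative by $\Lambda(u)$, we get, uniformly in $w$,
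$$
\mathbb E^w\big[e^{i\omega Z}\big]=\chi e^{iw/\sigma}+O(e^{-\tau^2}),\qquad
\mathbb E^w\big[Ye^{i\omega Z}\big]=i\sigma\chi e^{iw/\sigma}+O(e^{-\tau^2}).\tag{9}
$$
For $w=\lambda z$, the right-hand sides oscillate in $z$ at the original frequency $\omega$.

**Step 2: the network.** Let $J=\lceil2\pi\tau/\sqrt{\log\tau}\,\rceil$. For $0\le j\le J$, define
$$
\rho_j=\sigma^{20}\lambda^{J-j},\qquad I_j=\big\{z:\ |z/\rho_j-1|\le(J+1-j)/\sigma^2\big\}.
$$
Define amplitudes by $A_J=\sigma^{-3}$ and $A_{j+1}=\chi\sigma^{-12}\rho_{j+1}A_j$. We have $\sigma^{J-j}\le A_{j+1}/A_j\le\sigma^8(7\sigma)^J$, and therefore
$$
e^{-C\sigma^2}\le A_0\le\sigma^{-J^2/2}\le q,\qquad A_j\le\sigma^{-3-(J-j)}.\tag{10}
$$

The hidden states are pairs $(z,y_j(z))$. By (4) and $A_0\le q$, a first layer with weights $O(1)$ computes
$$
y_0(z)=A_0\big(\sin\omega z+O(q)\big).
$$
The next $J$ layers are identical:
$$
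y_{j+1}(z)=\sigma^{-3}\left(\frac{\mathbb E^w[Ze^{vy_j(Z)}]}{\mathbb E^w[e^{vy_j(Z)}]}-\mathbb E^w[Z]\right),\qquad w=\lambda z,\quad v=\sigma^{-10}z.\tag{11}
$$
This is the difference of two heads, with queries $(w/\sigma^2,v)$ and $(w/\sigma^2,0)$. Its weights are at most one.

If $|y_j(z)|\le1+|z|$ for all $z$, then Lemma 7 gives $|y_{j+1}(z)|\le C\sigma^{-1}(1+|z|)$. So $|y_j(z)|\le1+|z|$ holds at every layer.

**Step 3: tracking the oscillation.** Let
$$
h_j(z)=(z/\rho_j)^j\sin(\omega z+j\pi/2),\qquad e_j=\sup_{I_j}|y_j/A_j-h_j|.
$$
Because $J=o(\sigma)$, the factor $(z/\rho_j)^j$ is $1+o(1)$ on $I_j$, uniformly in $j$. We claim that
$$
e_j\le\sigma^{-(J-j)-1/2}.\tag{12}
$$
This holds for $j=0$, since $e_0=O(q)$ and $J\log\sigma=o(\tau^2)$.

Assume (12) for some $j<J$, and fix $z\in I_{j+1}$. Put $t=vA_j$. By (10),
$$
e^{-C\sigma^2}\le t\le C\sigma^2A_{j+1}\le C\sigma^{-(J-j)}.
$$
Let $\Omega=\{|Y|\le\rho_j/\sigma^2\}$. On $\Omega$ we have $Z\in I_j$, so $|vy_j(Z)|\le3t$.

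Off $\Omega$ we have $|v|\le\sigma^{-8}|Y|$ and $1+|Z|\le4\sigma^2|Y|$, so $|vy_j(Z)|\le c_1Y^2/\sigma^2$. By (7), the contribution of $\Omega^c$ to $\mathbb E^w[(1+|Y|)e^{|vy_j|}]$ is at most $e^{-\sigma^{30}}\le t^2$.

Now subtract $w$ from both terms of (11), expand the exponential on $\Omega$, and use $|\mathbb E^wY|\le\eta_\tau$. This gives
$$
\sigma^3y_{j+1}(z)=v\,\mathbb E^w[Yy_j(Z);\Omega]+O(\sigma t^2+\eta_\tau t).
$$
On $\Omega$, the induction hypothesis and the mean value theorem give
$$
y_j(Z)/A_j=(w/\rho_j)^j\sin(\omega Z+j\pi/2)+O\big(e_j+J|Y|/\rho_j\big).
$$
Apply (9), noting that $w/\rho_j=z/\rho_{j+1}$ and $w/\sigma=\omega z$:
$$
y_{j+1}(z)=\frac{\chi t}{\sigma^2}\left[\Big(\frac z{\rho_{j+1}}\Big)^j\sin\Big(\omega z+\frac{(j+1)\pi}2\Big)+O\Big(e_j+t+\frac{J\sigma}{\rho_j}+e^{-\tau^2}\Big)\right].
$$
The prefactor equals $A_{j+1}z/\rho_{j+1}$. Each of the four error terms is $O(\sigma^{-(J-j)})$, with a constant independent of $j$. Hence
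$$
e_{j+1}\le C\sigma^{-(J-j)}\le\sigma^{-(J-j-1)-1/2},
$$
which proves (12). In particular,
$$
\sigma^3y_J(z)=\sin(\omega z+J\pi/2)+o(1)\quad\text{uniformly for }|z-\sigma^{20}|\le\sigma^{18}.
$$

**Step 4: the output layer.** Choose $w_0\in[\sigma^{20},\sigma^{20}+2\pi\sigma]$ with $w_0/\sigma+J\pi/2\in2\pi\mathbb Z$. For each frequency $n$ of $\varphi$, one head computes
$$
S_n(z)=\chi^{-1}\sigma^3\,\mathbb E^{\,w_0+2\pi n\kappa\sigma z}\big[y_J(Z)\big].
$$
By Step 3, (7) and (9), we have $S_n(z)=\sin(2\pi n\kappa z)+o(1)$ uniformly for $|z|\le\sigma^2$. For all $z$, we have $|S_n(z)|\le C\sigma^{23}(1+|z|)$. By (7), the region $|z|>\sigma^2$ is therefore negligible in $L^2(\mu_Z)$.

The output $z+\sum_n\varphi_nS_n(z)$ satisfies (5). Its weights and activations are $O(\sigma^{23})$, hence at most $\tau^{24}$. Its depth is $J+2\le7\tau/\sqrt{\log\tau}$, and any further layers can be identities. $\square$

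### A.6 Amplification with unrestricted activations (Theorem 3(ii), success)

Let $J=\lceil2\log_3\tau\rceil$ and $a_j=q^{-3^{j-J}/2}$. Then $1\le a_0\le e^{\pi^2}$, $a_{j+1}=a_j^3$ and $a_J^2=1/q$.

By (6), a first layer with weights $O(1)$ stores three features:
$$
z,\qquad y=q\big(\varphi(\kappa z)+O(q)\big),\qquad x_0=a_0z.
$$
Each of the next $J$ layers keeps $z$ and $y$, and uses one head to compute $x_{j+1}=\sigma^{-2}K_{x_j}'(x_j)$. Writing $x_j=a_j\psi_j(z)$, this reads
$$
\psi_{j+1}=\frac{K_{\psi_j}'(a_j^2\psi_j)}{\sigma^2a_j^2}.
$$
By symmetry of the prompt, every $\psi_j$ is odd.

Suppose $|\psi_j(z)-z|\le\varepsilon_j(1+|z|)$, with $q\le\varepsilon_j\le1$. We have
$$
K_{\psi_j}(u)-K(u)=\log\mathbb E_ue^{u(\psi_j(Z)-Z)},
$$
and the exponent has modulus at most $\varepsilon_j|u|(1+\sigma^2|u|+|Y|)$. The sub-Gaussian bound in A.3 gives $\log\mathbb E_ue^{t|Y|}\le C(t\sigma+t^2\sigma^2)$ for $t\ge0$. Together with (3), and Jensen's inequality for the lower bound, this yields
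$$
|K_{\psi_j}(u)-\sigma^2u^2/2|\le C\varepsilon_j\sigma^2(1+|u|)^2.
$$
By convexity, $K_{\psi_j}'(u)$ lies between the left and right difference quotients with step $\sqrt{\varepsilon_j}\,(1+|u|)$. Hence
$$
|K_{\psi_j}'(u)-\sigma^2u|\le C\sqrt{\varepsilon_j}\,\sigma^2(1+|u|),
$$
and we may take $\varepsilon_{j+1}=C\sqrt{\varepsilon_j}$.

Start from $\varepsilon_0=q$. Since $2^J=O(\tau^{1.27})$, we get $\varepsilon_j\le C^2q^{2^{-j}}\le e^{-\sqrt\tau}$ for all $j\le J$. In particular, $v:=\operatorname{Var}\psi_J(Z)\ge1$.

The variable $\psi_J(Z)$ is centered and sub-Gaussian at scale $C\sigma$. So $K_{\psi_J}'(u)=vu+O(\sigma^3u^2)$ for $|u|\le1/\sigma$. A final head with query $y$, key $x_J$ and value $x_J/v$ returns
$$
\frac{a_J}vK_{\psi_J}'(a_Jy)=\frac yq+O(\sigma^3\sqrt q)=\varphi(\kappa z)+o(1).
$$
Adding $z$ gives (5), with weights $O(1)$ and depth $J+2\le2\log_3\tau+3$. $\square$

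## B Proofs for Section 4

Rescaling the tokens, we may assume $s=1$. Put $a=\xi^2$, so that $a\in(0,1)\setminus\{1/2\}$, and define
$$
g(u)=\frac{\sum_k\pi_ke^{m_k^\top u}m_k}{\sum_k\pi_ke^{m_k^\top u}}.
$$
As computed by Gabet et al., and using equal norms for the second identity,
$$
T_{U,V}[\mu_Z](z)=VUz+Vg(Uz),\qquad f^\star(z)=(1-a)z+ag(z).
$$
Since $g$ is bounded, exact representation is equivalent to
$$
\sum_hV_hU_h=(1-a)I,\qquad\sum_hV_hg(U_hz)=ag(z).\tag{13}
$$

Let $D$ be the span of the differences of the means. Write $P_D$ and $P_\perp$ for the orthogonal projectors onto $D$ and $D^\perp$, and set
$$
r=\min(M-1,d),\qquad\varrho=\max(d-\lfloor M/2\rfloor,0).
$$
Note that $d-r\le\varrho$.

### B.1 Generic mixtures (preparation for Theorem 5)

Consider a partition of the components into $j$ blocks, with $\pi$-weighted barycenters $b_1,\dots,b_j$. We associate with it a list of $M$ vectors:

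- the $M-j$ differences between the first mean of a block and the other means of that block, whose span we call $E$;
- the $j-1$ differences $b_i-b_1$, whose span we call $E'$;
- the vector $b_1$.

The *special partition* has first block $\{1,\dots,\lfloor M/2\rfloor+1\}$, and all its other blocks are singletons.

**Lemma 9 (Genericity).** *The following properties hold almost everywhere.*

*(a) The ratios $\pi_k/\pi_1$, $k\ge2$, are algebraically independent over $\mathbb Q$.*

*(b) For every partition, any $\min(M,d)$ vectors of its list are linearly independent. In particular, $\dim D=r$.*

*(c) If $M<2d$, the special partition satisfies $\mathbb R^d=E^\perp\oplus E'$ for odd $M$, and $\mathbb R^d=E^\perp\oplus E'\oplus\mathbb Rb_1$ for even $M$.*

*Proof.* Property (a) excludes countably many null sets.

For the other two, consider a nonzero polynomial that is affine in each of several vectors. It cannot vanish identically on a product of spheres, because a sphere affinely spans $\mathbb R^d$. That product is a connected analytic manifold, so the polynomial is nonzero almost everywhere on it.

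For (b), fix $\pi$. The list is obtained from the matrix $(m_1,\dots,m_M)$ by right multiplication with an invertible matrix. A maximal minor of the chosen vectors is therefore a nonzero polynomial in the means. By the Cauchy–Binet formula, it is affine in each mean.

For (c), we need the projections onto $E$ of the vectors $m_k-b_1$, over the singletons $k$, to form a basis of $E$. For even $M$, the projection of $b_1$ is added to this family. That projection is nonzero for almost every $\pi$, since $b_1$ ranges over a relatively open subset of a translate of $E$. Now fix $\pi$ and the first block. The relevant determinant is then a nonzero polynomial, affine in each singleton mean. $\square$

### B.2 Heads whose gates disappear (preparation for Theorem 5)

Write $U\sim U'$ if $P_DU=P_DU'$. In that case $g(Uz)=g(U'z)$ for all $z$. Call a head *ungated* if $Vg(Uz)$ is constant in $z$.

**Lemma 10 (Different gates do not cancel).** *Suppose $\sum_hV_hg(U_hz)$ is constant. Then the partial sum over each class of $\sim$ is constant.*

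*Proof.* The vectors $U_h^\top m_k$ generate a free abelian group of finite rank. As $n$ ranges over this group, the functions $x^n:=e^{n^\top z}$ are linearly independent. Their complex span is thus a Laurent polynomial ring, which has unique factorization.

For a class $\mathcal C$ with representative $U$, each coordinate of the partial sum is a fraction $N_{\mathcal C}/p_{\mathcal C}$ of elements of this ring, where
$$
p_{\mathcal C}=x^{U^\top m_1}+\sum_{k\ge2}t_k\,x^{U^\top m_k},\qquad t_k=\pi_k/\pi_1.
$$
By Lemma 9(a), the $t_k$ can be treated as indeterminates over $\mathbb Q$. In $\mathbb Q[t][x^{\pm1}]$, the element $p_{\mathcal C}$ has degree one in $t_2$ and a unit leading coefficient, so it is irreducible.

If $p_{\mathcal C}$ and $p_{\mathcal C'}$ differ by a unit, then $(U-U')^\top m_k$ does not depend on $k$, and so $\mathcal C=\mathcal C'$. Distinct classes therefore have coprime denominators. Coprimality persists over $\mathbb Q(t)$ by Gauss's lemma. It persists over $\mathbb C$ because greatest common divisors are unchanged by field extension.

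Clearing denominators now shows that $p_{\mathcal C}$ divides $N_{\mathcal C}$. The quotient is a finite sum of real exponentials, and it is bounded on $\mathbb R^d$. Its leading terms along a generic line show that it is constant. $\square$

**Lemma 11 (Affine maps computed by ungated heads).**

*(a) If an ungated head computes $Az+c$, then $\operatorname{rank}A\le\varrho$. If moreover $M$ is odd and $\operatorname{rank}A=\varrho\ge1$, then $c$ is a nonzero vector of $\operatorname{range}A$.*

*(b) Let $M<2d$. For even $M$, every map $Az+c$ with $\operatorname{rank}A\le\varrho$ is computed by an ungated head. For odd $M$, the same holds whenever $c\ne0$ and $\dim(\operatorname{range}A+\mathbb Rc)\le\varrho$.*

*Proof.* (a) Partition the components according to the value of $U^\top m_k$. Then $\operatorname{range}U\subset E^\perp$. By independence of distinct exponentials, $Vg(Uz)\equiv c$ holds exactly when $Vb_i=c$ for every block. So $V$ vanishes on $E'$. By Lemma 9(b),
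$$
\operatorname{rank}U\le\max(d-M+j,0),\qquad\operatorname{rank}V\le\max(d-j+1,0).
$$
Since $\max(M-j,j-1)\ge\lfloor M/2\rfloor$, the matrix $A=VU$ has rank at most $\varrho$.

For odd $M$, equality with $\varrho\ge1$ forces $j=(M+1)/2$ and $\operatorname{range}V=\operatorname{range}A$. Thus $c\in\operatorname{range}A$. If $c$ were zero, $V$ would vanish on the $j$-dimensional space $E'+\mathbb Rb_1$. Its rank would then be at most $\varrho-1$, a contradiction.

(b) Use the special partition, for which $\dim E^\perp=\varrho$. Choose $V$ such that
$$
V|_{E'}=0,\qquad Vb_1=c,\qquad V(E^\perp)\supset\operatorname{range}A.
$$
For even $M$, this is possible by Lemma 9(c). For odd $M$, the component of $b_1$ in $E^\perp$ along $E'$ is nonzero, by Lemma 9(b). We send this component to $c$, and extend to a map from $E^\perp$ onto $\operatorname{range}A+\mathbb Rc$.

Next choose $U$ with range in $E^\perp$ and $VU=A$. Then $g(Uz)$ is a convex combination of the block barycenters, and $V$ sends each of them to $c$. $\square$

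### B.3 Counting ranks (Theorem 5, lower bound)

Suppose $H$ heads satisfy (13). Apply Lemma 10 to these heads together with the pair $(U,V)=(I,-aI)$.

Let $W$ be the sum of the $V_h$ with $U_h\sim I$. Then $(W-aI)g$ is constant. The means are distinct, so independence of exponentials gives $W=aI$ on $D$. In particular, this class contains at least one of the $H$ heads. Its linear part is
$$
\sum_{U_h\sim I}V_hU_h=aP_D+\sum_{U_h\sim I}V_hP_\perp U_h,
$$
and each term of the last sum has rank at most $d-r$.

For any other class, choose one member $h_0$ and write
$$
\sum_hV_hU_h=\Big(\sum_hV_h\Big)U_{h_0}+\sum_{h\ne h_0}V_h(U_h-U_{h_0}).
$$
The first term is the linear part of an ungated head, so it has rank at most $\varrho$. Each remaining term has rank at most $d-r\le\varrho$.

By (13), the terms just bounded add up to $(1-a)I-aP_D$. This matrix is invertible, because $a\notin\{1/2,1\}$. Hence $d\le(d-r)+(H-1)\varrho$, that is,
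$$
(H-1)\varrho\ge r.
$$
This is impossible when $M\ge2d$. Otherwise it gives the stated bound, except when $M>d$ is odd.

In that case $D=\mathbb R^d$, so equivalent heads have the same matrix $U$ and can be merged. A minimal representation then consists of the head $(I,aI)$ and $H-1$ ungated heads $A_hz+c_h$, with
$$
\sum_hA_h=(1-2a)I,\qquad\sum_hc_h=0.
$$
Suppose $(H-1)\varrho=d$. Then every $A_h$ has rank $\varrho$, and their ranges are in direct sum. By Lemma 11(a), each $c_h$ is a nonzero vector in the range of $A_h$, so the $c_h$ cannot sum to zero. Therefore $(H-1)\varrho\ge d+1$. $\square$

### B.4 Matching constructions (Theorem 5, upper bound)

Let $M<2d$ and $n=\lceil r^\star/\varrho\rceil$. In each case we use one gated head and $n$ ungated heads supplied by Lemma 11(b).

**The case $M>d$, $M$ even.** Split $\mathbb R^d$ orthogonally into $n$ subspaces of dimension at most $\varrho$, with projectors $P_h$. Use the head $(I,aI)$ and the ungated heads $(1-2a)P_hz$.

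**The case $M>d$, $M$ odd.** Here $(n-1)\varrho\le d<n\varrho$. Split $\mathbb R^d$ orthogonally into $n-1$ subspaces of dimension $\varrho$ and a last one of smaller dimension, possibly zero. Choose nonzero $c_h\in\operatorname{range}P_h$ for $h<n$, and let $c_n=-\sum_{h<n}c_h$, which is nonzero. Use the head $(I,aI)$ and the ungated heads $(1-2a)P_hz+c_h$.

**The case $M\le d$.** The means are linearly independent, so there is a vector $e$ with $e^\top m_k=1$ for all $k$. Then $e\in D^\perp$ and $e^\top g\equiv1$.

Split $D$ orthogonally into $n$ nonzero subspaces of dimension at most $\varrho$, with projectors $P_h$. Choose nonzero $c_h\in\operatorname{range}P_h$, and put $c=\sum_hc_h$ and $t=(1-a)/a$. The head
$$
U_0=P_D+tP_\perp,\qquad V_0=aI-ce^\top
$$
satisfies $U_0\sim I$ and computes
$$
\big(aP_D+(1-a)P_\perp-t\,ce^\top\big)z+ag(z)-c.
$$
Adding the ungated heads $\big((1-2a)P_h+t\,c_he^\top\big)z+c_h$ gives $(1-a)z+ag(z)=f^\star(z)$. $\square$

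### B.5 Diverging minimizing sequences (proof of Corollary 6)

The map $\nabla K(u)=u+g(u)$ is Lipschitz, and $\nabla^2K(0)=\operatorname{Cov}(Z)$ is invertible. Put $V=(1-2a)\operatorname{Cov}(Z)^{-1}$. The three heads $(I,aI)$, $(tI,V/t)$ and $(0,-V/t)$ sum to
$$
a\nabla K(z)+V\,\frac{\nabla K(tz)-\nabla K(0)}t.
$$
As $t\to0$, this tends to $a\nabla K(z)+(1-2a)z=f^\star(z)$ in $L^2(\mu_Z)$, by dominated convergence. So the infimum of the risk is $\mathcal R(f^\star)$.

The risk is continuous in the parameters. A bounded subsequence of a minimizing sequence would thus yield $H$ heads whose sum equals $f^\star$ almost everywhere, and hence everywhere by continuity. This contradicts $H<H^\star$. $\square$
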